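\documentclass[aps,preprint,amsmath,amssymb]{revtex4-2}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\stm}[1]{\medskip\noindent{\bf #1.}\ }
\newcommand{\prf}[1]{\medskip\noindent{\em #1.}\ }
\newcommand{\done}{\hfill$\square$\medskip}

\begin{document}

\title{How far can generalized strategies reduce fluctuations in the Minority Game?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the Minority Game in which $N$ agents start from zero scores and choose among their $s$ strategies by a common stochastic rule that depends only on the current score differences. For fixed memory $m$ and odd $s\geq3$, we prove that the smallest attainable fluctuation $\sigma$ has order $N^{1/4}$. An explicit rule attains this order by almost always playing the middle-scoring strategy. The same family of rules gives $\sigma^2/N=O([\alpha\ln(1/\alpha)]^{1/3})$ for small $\alpha=2^m/N$, uniformly in $m$. For $s=2$, another rule makes $\sigma^2/N$ arbitrarily small once $m$ and $N/(m2^m)$ are large. At fixed $m$, monotone rules such as the thermal one cannot go below $\sigma^2=(1-1/s-o(1))N/4$. The results hold for typical strategy allocations, with binary strategies, the sign payoff, and real or random histories.
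\end{abstract}

\maketitle

In the Minority Game (MG) \cite{cz,savit}, $N$ agents with $s$ strategies each and memory $m$ try repeatedly to pick the less popular of two options. When $m$ is small they herd, and the fluctuation $\sigma$ of the attendance far exceeds the coin-toss value $\sqrt N/2$. Cavagna {\em et al} \cite{tmg} found that thermal noise in the choice of strategy can bring $\sigma$ below that value. Hart, Jefferies, Johnson and Hui \cite{hart} traced the effect to a cancellation between crowds and anticrowds. They let each agent play the worse of two strategies with probability $\theta\leq1/2$, and obtained $\sigma_\theta=(1-2\theta)\sigma_0$ from the mean crowd sizes. They also observed that $\sigma$ does not actually vanish at $\theta=1/2$: the coin tosses that balance the crowds produce fluctuations of their own, of order $\sqrt N$. Replica, Langevin and generating functional calculations for noisy games with equal initial scores likewise give fluctuations of at least this order \cite{cmz,mc,chs}. Populations with contrarians or worst-strategy players were studied in Refs.~\cite{zhong,sat}. Much smaller fluctuations are known when agents with the same strategies can be in different private states, through biased initial scores \cite{mc,gms}, corrections for their own market impact \cite{cmz}, or memory of their own last action \cite{rmk,dhar}. This leaves open whether a strategy-picking rule alone can cancel the crowds without paying the price of order $\sqrt N$.

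Here we show that it can, and for odd $s$ and fixed $m$ we find the best possible order. If $s\geq3$ is odd, a rule that almost always plays the middle strategy gives $\sigma=O(N^{1/4})$ at fixed $m$. It also makes $\sigma^2/N$ small whenever $2^m/N$ is small (Theorem 1). No rule improves on $N^{1/4}$ at fixed $m$ (Theorem 2). For $s=2$, the case of Ref.~\cite{hart}, we make $\sigma^2/N$ arbitrarily small for large $m$ and $N\gg m2^m$ by letting $\theta$ oscillate with the score gap (Theorem 3). Neither rule is monotone in the scores, and at fixed $m$ no monotone rule can escape the order $\sqrt N$ (Theorem 4). All four statements concern typical allocations of strategies and the actual dynamics, including real histories.

We first fix the model. Let $N$ be odd, $P=2^m$ and $\alpha=P/N$. The $s$ strategies of agent $i$ are the rows of an $s\times P$ matrix $x_i$ of signs, which we call her {\em type}. The types are drawn independently and uniformly before the game starts; we call this the {\em allocation}. The column $x_i^\mu$ lists the actions that her strategies recommend after history $\mu$. Her scores, counted as correct minus incorrect predictions, are $q_i=x_iU(t)$, where $U(t)\in\mathbb Z^P$ and $U(0)=0$.

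A {\em rule} is a map $p$ from score vectors $q\in\mathbb R^s$ to probability vectors. It must commute with permutations of the strategies and be unchanged when a constant is added to all scores. It may depend on $N$ and $m$. At time $t$ each agent independently plays her strategy $j$ with probability $p_j(q_i)$. If $A(t)$ is the sum of the actions, then
\begin{equation}
w(t)=-\sgn A(t),\qquad U(t+1)=U(t)+w(t)\,e_{\mu(t)} .
\end{equation}
With {\em real} histories, $\mu(t)$ consists of the last $m$ winning actions $w$, and $\mu(0)$ is arbitrary. With {\em random} histories \cite{cav}, the $\mu(t)$ are independent and uniform. Every theorem below covers both cases. For a given allocation we write
\begin{equation}
\langle X\rangle_n=\frac1n\sum_{t<n}\E X(t),\qquad
\sigma_n^2=\frac14\langle A^2\rangle_n,\qquad
\sigma=\limsup_{n\to\infty}\sigma_n .
\end{equation}
Thus $\sigma$ measures the deviation of the attendance from $N/2$. Probabilities in the theorems refer to the allocation. We write $\E_x$ for the average over one uniform type and $|\cdot|$ for the Euclidean norm. Positive constants $c,C$ may change from line to line, and depend only on $s$ unless we say otherwise.

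Let $s=2r+1\geq3$. Replacing a type $x$ by $-x$ reverses the ranking of its strategies, so the middle one stays in the middle. If everyone plays her middle strategy, each crowd therefore has the same mean size as its anticrowd, just as at $\theta=1/2$ in Ref.~\cite{hart}. Now, however, coins are needed only to break ties. Two sources of fluctuations of order $\sqrt N$ remain: the ties, and the imbalance in the allocation. We remove the first by occasionally playing a low-ranked strategy, which drives tied scores apart. We remove the second by occasionally playing thermally.

To define the rule, put $q_J=\sum_{j\in J}q_j$ and
\begin{equation}
L_k(q;T)=T\ln\sum_{|J|=k}e^{q_J/T}.
\end{equation}
Then $\pi^{(k)}_j=\partial_jL_k(q;T)$ is the probability that $j\in J$ when a $k$-element set $J$ is drawn with weight $e^{q_J/T}$. Its odds are $e^{q_j/T}E_{k-1}/E_k$, where $E_k$ is the $k$th elementary symmetric polynomial in the numbers $e^{q_l/T}$, $l\neq j$. Newton's inequality $E_k^2\geq E_{k-1}E_{k+1}$ shows that $\pi_j^{(k)}$ increases with $k$. Hence $\pi^{(r+1)}-\pi^{(r)}$ is a probability vector. When the score gaps are large compared with $T$, it selects the middle strategy. For $N^{-1/2}\leq\epsilon\leq1/4$, our rule is
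\begin{equation}\label{rule}
p_j=(1-3\epsilon)\big(\pi^{(r+1)}_j-\pi^{(r)}_j\big)
+\epsilon\,\frac{1-\pi_j^{(r+1)}}{r}
+2\epsilon\,\frac{e^{q_j/T'}}{\sum_le^{q_l/T'}},
\qquad T=\epsilon^2N,\quad T'=\epsilon N .
\end{equation}
It uses no information about the allocation. Note that $T\geq1$.

\stm{Theorem 1}{\em Let $s\geq3$ be odd and $N^{-1/2}\leq\epsilon\leq1/4$. Under the rule (\ref{rule}), the bound
\begin{equation}\label{main}
\sigma_n^2\leq C\epsilon N\qquad\text{for all }n\geq\epsilon^2N^2
\end{equation}
holds

(a) with probability at least $1-\delta$, if $\epsilon\geq KN^{-1/2}$, where $\delta>0$ is arbitrary and $K=K(m,s,\delta)$;

(b) with probability at least $1-Ce^{-c\epsilon^3N}$, if $\alpha\leq1/2$ and $\epsilon^3\geq C\alpha\ln(1/\alpha)$.}

\medskip
Part (a) gives $\sigma=O(N^{1/4})$ at fixed $m$, after $O(N)$ turns. Part (b) gives $\sigma^2/N\leq C[\alpha\ln(1/\alpha)]^{1/3}$ for small $\alpha$, so the suppression survives the limit $N\to\infty$ at fixed $\alpha$. The order in part (a) is optimal.

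\stm{Theorem 2}{\em Fix $m\geq1$, $s\geq2$ and $\delta>0$. There is $c=c(m,s,\delta)>0$ such that, for large $N$ and with probability at least $1-\delta$, every rule has $\sigma_n\geq cN^{1/4}$ for every $n$. This includes rules chosen after seeing the allocation.}

\medskip
For the proofs, condition on the past and on the current history $\mu$. Agent $i$ has mean action $b_i=p(q_i)\cdot x_i^\mu$. Write
\begin{equation}
g=\sum_ib_i,\qquad v=\sum_i(1-b_i^2),\qquad \beta=\E[\sgn A\mid U,\mu].
\end{equation}
Then $g$ is the net crowd, $v$ is the coin-toss variance, and $4\sigma_n^2=\langle g^2+v\rangle_n$. Let $N_x$ be the number of agents of type $x$. The exponent $1/4$ has a simple origin: correcting an imbalance of order $\sqrt N$ by independent coin tosses leaves an error of order $N^{1/4}$. The same square-root effect appears in Ref.~\cite{dhar}, where private memory allows it to be iterated.

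\prf{Proof of Theorem 2}Agents of the same type $x$ have the same mean action $b_x$. Choose $\tau_x=\pm1$ with $\tau_xb_x=|b_x|$. Since $1-b_x^2\geq1-|b_x|=|\tau_x-b_x|$, in every state
\begin{equation}
g^2+v+\tfrac14\ \geq\ |g|+v\ \geq\ \Big|\sum_x\tau_xN_x\Big| .
\end{equation}
For each fixed choice of the signs $\tau_x$, the sum on the right is a sum of $N$ independent fair signs. The number of choices depends only on $m$ and $s$. By the central limit theorem and a union bound, all these sums exceed $c\sqrt N$ in absolute value with probability at least $1-\delta$, if $c$ is small and $N$ is large.\done

The upper bounds use a potential, as is common in the theory of learning in games \cite{cbl}; for the thermal MG see Ref.~\cite{mc}. Suppose that $p=\nabla F$, and put $\Phi(U)=\sum_iF(x_iU)$. Then $g=\partial_\mu\Phi$. Define the remainder $\mathcal R$ by $\Phi(U+we_\mu)-\Phi(U)=wg+\mathcal R$. The conditional mean of $w$ is $-\beta$, so summing over time gives
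\begin{equation}\label{tele}
\langle g\beta-\mathcal R\rangle_n\leq\frac{\Phi(0)-\inf\Phi}{n}.
\end{equation}
Usually $F$ is convex and $\mathcal R$ is an error term. Our rules are built so that $\mathcal R$ is {\em negative} when many agents are undecided. Equation (\ref{tele}) then bounds the crowd and the coin-toss variance together. We need two lemmas.

\stm{Lemma 1}{\em (a) Always $g\beta\geq-1$. If $g^2\geq4v$, then $g\beta\geq|g|/2$.

(b) If $v+|g|\geq\kappa N$ and $N$ is large, then $g^2/N+\beta^2\leq C(g\beta+CN^{-1/2})$, with constants depending on $\kappa>0$.}

\prf{Proof}(a) If the mean number of successes in independent trials is an integer, it is also a median \cite{js}. When $g\geq1$, the mean number of actions $+1$ is at least the integer $(N+1)/2$. Lowering the success probabilities until equality holds shows that $A>0$ with probability at least $1/2$. By symmetry, $g\beta\geq0$ whenever $|g|\geq1$, which proves the first claim. The second is Chebyshev's inequality.

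(b) If $|g|\geq\kappa N/2$, use (a). Otherwise $\kappa N/2\leq v\leq N$, and the Berry--Esseen theorem gives
\begin{equation}\label{be}
\beta=\operatorname{erf}\big(g/\sqrt{2v}\big)+O(N^{-1/2}).
\end{equation}
If $|g|$ exceeds a large constant, then $g\beta\geq c\min(g^2/\sqrt N,|g|)\geq cg^2/N$, and also $g\beta=|g||\beta|\geq\beta^2$. If not, $g^2/N$, $\beta^2$ and $|g\beta|$ are all $O(N^{-1/2})$.\done

\stm{Lemma 2}{\em Let $h:\mathbb R^s\to\mathbb R$ be $1$-Lipschitz and positively homogeneous of degree one. Suppose that $P\leq N$ and $\E_xh(xU)\geq\gamma|U|$ for all $U$, where $0<\gamma\leq1/2$. Then $\sum_ih(x_iU)\geq0$ for all $U$, except with probability at most $(C/\gamma)^Pe^{-c\gamma^2N}$.}

\prf{Proof}We use standard subgaussian estimates \cite{ver}. For a fixed unit vector $U$, the variables $h(x_iU)$ are independent and uniformly subgaussian. Their sum is thus at least $\gamma N/2$, except with probability $e^{-c\gamma^2N}$. The $sN\times P$ matrix of all strategies has norm at most $C\sqrt N$, except with probability $2e^{-N}$, and then the sum is $CN$-Lipschitz in $U$. Take a union bound over a $c\gamma$-net of the unit sphere with at most $(C/\gamma)^P$ points.\done

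We also record a bound for use at fixed $m$. With $\bar N=2^{-sP}N$ we have $\E\sum_x(N_x-\bar N)^2\leq N$. Hence, with probability at least $1-\delta$,
\begin{equation}\label{counts}
|N_x-\bar N|\leq\sqrt{N/\delta}\qquad\text{for every type }x .
\end{equation}

\prf{Proof of Theorem 1}The rule (\ref{rule}) is the gradient of
\begin{equation}
F=(1-3\epsilon)(L_{r+1}-L_r)+\frac\epsilon r\Big(\sum_jq_j-L_{r+1}\Big)+2\epsilon L_1(q;T'),
\end{equation}
where $L_k=L_k(q;T)$. Each $L_k$ exceeds the sum of the $k$ largest scores by an amount between $0$ and $CT$. Since $\epsilon T'=T$, it follows that
\begin{equation}\label{hdef}
F(0)\leq CT,\qquad F\geq h-CT,\qquad
h(q)=(1-3\epsilon)\operatorname{med}q+\epsilon\min q+2\epsilon\max q .
\end{equation}
By the symmetry $x\to-x$ and Khintchine's inequality, with $q=xU$,
\begin{equation}\label{hmean}
\E_xh(q)=\epsilon\,\E_x\max q\geq\tfrac\epsilon2\,\E_x|q_1-q_2|\geq c\epsilon|U| .
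\end{equation}

For $d\in\{\pm1\}^s$, let $V_k(q,d)$ be the variance of $d_J=\sum_{j\in J}d_j$ under the weights $e^{q_J/T}$ on $k$-element sets. By Taylor's formula,
\begin{equation}\label{Rk}
R_k(q,d):=T\big[L_k(q+d)-L_k(q)-\pi^{(k)}\cdot d\big]
=\int_0^1(1-u)\,V_k(q+ud,d)\,du .
\end{equation}
Since $T\geq1$, the weights change by bounded factors along this segment. Therefore $cV_k(q,d)\leq R_k(q,d)\leq s^2$. For given $U,\mu,w$ put
\begin{equation}
z_i=(\pi^{(r+1)}-\pi^{(r)})\cdot x_i^\mu,\qquad
D_i=R_{r+1}-R_r,\qquad S_i=R_{r+1}+R_r,
\end{equation}
evaluated at $q=x_iU$ and $d=wx_i^\mu$. Then $|z_i|\leq1$ and $|D_i|\leq S_i\leq2s^2$. Passing to complementary sets gives $L_{r+1}(q)=\sum_jq_j+L_r(-q)$. Consequently {\em the map $x_i\to-x_i$ reverses the signs of $z_i$ and $D_i$ and preserves $S_i$.}

Call the allocation {\em balanced} if, for all $U\in\mathbb R^P$, all $\mu$ and $w=\pm1$,
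\begin{equation}\label{bal}
\sum_ih(x_iU)\geq0,\qquad
\Big|\sum_iz_i\Big|\leq\epsilon N,\qquad
\sum_iD_i\leq\frac{\epsilon}{4r}\sum_iS_i+T .
\end{equation}
We first show that every balanced allocation satisfies (\ref{main}).

The thermal term of $F$ contributes at most $2\epsilon N/(2T')=1$ to $\mathcal R$. Writing $R_{r+1}=(S_i+D_i)/2$, we get for either value of $w$
\begin{equation}\label{curv}
\mathcal R\leq1+\frac1T\Big[\Big(1-3\epsilon-\frac\epsilon{2r}\Big)\sum_iD_i-\frac\epsilon{2r}\sum_iS_i\Big]
\leq2-\frac1{4r\epsilon N}\sum_iS_i .
\end{equation}
The last step uses (\ref{bal}) and the fact that the coefficient of $\sum_iD_i$ lies in $[0,1]$.

The same sum $\sum_iS_i$ controls the coin-toss variance. When $|J|=k$, the variable $Y=d_J$ lies in the lattice $k+2\mathbb Z$. If its mean $\bar Y$ lies between lattice points $l$ and $l+2$, then $\E(Y-l)(Y-l-2)\geq0$ gives $V_k\geq(\bar Y-l)(l+2-\bar Y)$. So $\bar Y$ is within $V_k$ of the lattice. Taking $k=r$ and $k=r+1$, we see that $z_i$ is within $V_r+V_{r+1}$ of an odd integer. Thus $1-|z_i|\leq CS_i$. Since $|b_i-z_i|\leq6\epsilon$, Eq.~(\ref{curv}) yields
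\begin{equation}\label{noise}
v\leq2\sum_i(1-|b_i|)\leq12\epsilon N+C\sum_iS_i\leq C\epsilon N(3-\mathcal R).
\end{equation}
By (\ref{bal}) we also have $|g|\leq4\epsilon N$, so Lemma 1(a) gives $g^2\leq4v+8\epsilon N(g\beta+1)$. Both $3-\mathcal R$ and $g\beta+1$ are nonnegative, and hence
\begin{equation}
g^2+v\leq C\epsilon N\,(4+g\beta-\mathcal R).
\end{equation}
Finally, $\Phi(0)-\inf\Phi\leq CNT=C\epsilon^2N^2$ by (\ref{hdef}) and (\ref{bal}). Averaging over time and using (\ref{tele}) proves (\ref{main}). This argument does not use the way in which the histories are generated.

It remains to bound the probability of balance. For part (a), assume (\ref{counts}). Then any function $\phi$ of the type satisfies
\begin{equation}
\Big|\sum_i\phi(x_i)-N\E_x\phi\Big|\leq\sqrt{N/\delta}\,\sum_x|\phi(x)| .
\end{equation}
Let $\epsilon\sqrt N\geq K$ with $K=K(m,s,\delta)$ large. The first condition in (\ref{bal}) follows from (\ref{hmean}) and $|h(xU)|\leq\sqrt P\,|U|$. The second follows from $\E_xz=0$. For the third, $\E_xD=0$ gives $\sum_iD_i\leq\sqrt{N/\delta}\sum_xS(x)$. Since $N\geq16K^2$, we have $N_x\geq\bar N/2$ for all $x$, so $\sum_iS_i\geq\frac12\bar N\sum_xS(x)$. The third condition follows.

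For part (b), the first condition follows from Lemma 2 and (\ref{hmean}). For the other two we use symmetrization with a negative offset, in the manner of Ref.~\cite{lrs}. Write $x_i=\tau_i\tilde x_i$, with uniform types $\tilde x_i$ and independent fair signs $\tau_i$, and condition on the $\tilde x_i$. Fix $U,\mu,w$. The $S_i$ are then fixed, while the $z_i$ and $D_i$ carry independent fair signs. Hoeffding's inequality gives
\begin{equation}\label{pt1}
\Pr\Big(\Big|\sum_iz_i\Big|>\frac{\epsilon N}2\Big)\leq2e^{-\epsilon^2N/8}.
\end{equation}
With $\lambda=\epsilon/(4rs^2)$ we have $\E e^{\lambda D_i}\leq e^{\lambda^2S_i^2/2}\leq e^{\lambda\epsilon S_i/(4r)}$. Therefore
\begin{equation}\label{pt2}
\Pr\Big(\sum_iD_i>\frac\epsilon{4r}\sum_iS_i+\frac T2\Big)\leq e^{-\lambda T/2}=e^{-c\epsilon^3N}.
\end{equation}

To make these bounds uniform in $U$, let $M$ be a positive integer. Classify $U$ by the signs ($+$, $0$ or $-$) of the affine functions
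\begin{equation}
(\tilde x_iU)_J-(\tilde x_iU)_{J'}-T\ln(l/M),\qquad
i\leq N,\quad|J|=|J'|\in\{r,r+1\},\quad1\leq l\leq M .
\end{equation}
The functions with $l=M$ fix, for each agent and each size, a set $J$ of largest weight. Within a class, every other weight divided by this largest one varies by at most $1/M$. By (\ref{Rk}) and $T\geq1$, the quantities $z_i,D_i,S_i$ are $C$-Lipschitz functions of these ratios. For $M=\lceil C\epsilon^{-2}\rceil$, the sums $\sum_iz_i$ and $\sum_i(D_i-\epsilon S_i/4r)$ therefore vary within a class by at most $T/2\leq\epsilon N/2$.

Now $H\geq P$ affine functions on $\mathbb R^P$ produce at most $\sum_{k\leq P}2^k\binom Hk\leq(2eH/P)^P$ sign patterns. Here $H\leq CN\epsilon^{-2}$ and $\epsilon^2\geq\alpha$, so there are at most $\alpha^{-CP}$ classes. Apply (\ref{pt1}) and (\ref{pt2}) to one point of each class and to the $2P$ pairs $(\mu,w)$. Since $\epsilon^3N\geq CP\ln(1/\alpha)$ with $C$ large, the total failure probability is at most $Ce^{-c\epsilon^3N}$.\done

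We now turn to $s=2$, where there is no middle strategy. Every rule has the form $p_1-p_2=f(y)$, where $y=(q_1-q_2)/2$ and $f$ is odd. The worse strategy is played with probability $\theta=[1-f(|y|)]/2$. Let $\xi_i\in\{0,\pm1\}^P$ be half the difference of the two strategies of agent $i$, so that $y_i=\xi_i\cdot U$.

Theorem 1(a) cannot hold for $s=2$ at every $m$. Take $m=1$ and random histories, assume (\ref{counts}), and put $f_\pm=f(U^1\pm U^2)$. Up to $O(\sqrt N)$, the net crowds at the two histories are
\begin{equation}
\tfrac N8\big[2f(U^1)+f_++f_-\big]\qquad\text{and}\qquad\tfrac N8\big[2f(U^2)+f_+-f_-\big].
\end{equation}
If $v/N$ is small at both histories, all four values of $f$ are close to $\pm1$. Then one of $f_+\pm f_-$ is close to zero, and one of the crowds is close to $\pm N/4$. So every rule has $\sigma^2\geq cN$ in this case.

For large $m$, however, we can let $\theta$ alternate between values near $1$ and near $0$ as the gap grows. Fix $0<\epsilon\leq1/4$. Let $\psi$ be the odd function of period $2$ given for $0\leq u\leq1$ by
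\begin{equation}
\psi(u)=1-\epsilon u-\Big(1-\frac u\epsilon\Big)_+^2-(1-\epsilon)\Big(1-\frac{1-u}\epsilon\Big)_+^2 .
\end{equation}
This is a rounded square wave with $|\psi|\leq1$. Its jumps at even integers are slightly larger than those at odd integers. The rule is
\begin{equation}\label{saw}
f(y)=\epsilon\tanh(y/W)-(1-2\epsilon)\,\psi(y/W),\qquad W=N^{5/4}.
\end{equation}

\stm{Theorem 3}{\em Let $s=2$ and $0<\epsilon\leq1/4$. There are $c,C>0$, depending only on $\epsilon$, with the following property. If $m\geq C$ and $N\geq Cm2^m$, then with probability at least $1-e^{-cN}$ the rule (\ref{saw}) gives $\sigma_n^2\leq3\epsilon N$ for all $n\geq N^3$.}

\prf{Proof}Constants in this proof depend on $\epsilon$. Let $\rho$ have period $2$ and equal $\epsilon^{-1}(1-|u|/\epsilon)_+$ on $[-1,1]$, and put $\rho_1(u)=\rho(u-1)$. Directly from the definition,
\begin{equation}
\psi'=2\rho-2(1-\epsilon)\rho_1-\epsilon,\qquad1-|\psi|\leq\epsilon(1+\rho+\rho_1).
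\end{equation}
With $u=y/W$, it follows that
\begin{equation}
1-f^2\leq2\epsilon(4+\rho+\rho_1),\qquad
Wf'\leq2\epsilon-2(1-2\epsilon)\big[\rho-(1-\epsilon)\rho_1\big].
\end{equation}
Hence
\begin{equation}\label{chi}
1-f^2+4Wf'\leq\chi(u):=16\epsilon+2\epsilon(\rho+\rho_1)-8(1-2\epsilon)\big[\rho-(1-\epsilon)\rho_1\big].
\end{equation}

The key fact is that, for every $U$, the variable $u=\xi\cdot U/W$ favours the even integers over the odd ones. The triangular function $\rho$ has an absolutely convergent expansion $\sum_{k\geq0}a_k\cos\pi ku$ with $a_k\geq0$, and
\begin{equation}
\E_x\cos\pi ku=\prod_\mu\cos^2\frac{\pi kU^\mu}{2W}\geq0 .
\end{equation}
The coefficients of $\rho_1$ are $(-1)^ka_k$, so $\E_x\rho_1\leq\E_x\rho$. Inserting this in (\ref{chi}) gives $\E_x\chi\leq16\epsilon$.

Define
\begin{equation}
H_\mu(U)=\frac1N\sum_i(\xi_i^\mu)^2\chi(\xi_i\cdot U/W),\qquad\bar H=\frac1P\sum_\mu H_\mu .
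\end{equation}
Since $|\xi|^2/P$ has mean $1/2$ and variance $1/(4P)$, the mean of $\bar H(U)$ over allocations is at most $8\epsilon+CP^{-1/2}$. As a function of $U/W$, $\bar H$ has period $2$ in each coordinate and is $C$-Lipschitz for the $\ell^1$ norm. Apply Hoeffding's inequality on a grid of mesh $c/P$, which has $e^{O(mP)}$ points. Under our assumptions, $\bar H\leq9\epsilon$ everywhere, except with probability $e^{-cN}$.

Outside another such event, $\sum_i(\xi_i^\mu)^2\geq N/4$ for every $\mu$. Since $|f|\leq1-\epsilon$, we then have $v=\sum_i(\xi_i^\mu)^2(1-f(y_i)^2)\geq\epsilon N/4$ in every state.

The rule is the gradient of $F=\frac12(q_1+q_2)+\int_0^yf$. Since $\psi$ has a bounded primitive, $F\geq\frac12(q_1+q_2)+\epsilon|y|-CW$. By Lemma 2, $\Phi(0)-\inf\Phi\leq CNW$, again except with probability $e^{-cN}$. Fix an allocation with these three properties.

We have $|\partial_\mu^2\Phi|\leq CN/W$ and $\mathcal R=\frac12\partial_\mu^2\Phi+O(N/W^2)$. For $n\geq N^3$, Eq.~(\ref{tele}) becomes $\langle g\beta\rangle_n\leq\frac12\langle\partial_\mu^2\Phi\rangle_n+CN^{-3/4}$. Together with Lemma 1(b), this gives
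\begin{equation}\label{three}
\langle g^2\rangle_n\leq CN^{3/4},\qquad
\langle|\beta|\rangle_n\leq CN^{-1/8},\qquad
W\langle\partial_\mu^2\Phi\rangle_n\geq-CN^{3/4}.
\end{equation}
By (\ref{chi}), $v+4W\partial_\mu^2\Phi\leq NH_\mu$. Therefore
\begin{equation}\label{almost}
\langle A^2\rangle_n\leq N\big\langle H_{\mu(t)}(U(t))\big\rangle_n+CN^{3/4}.
\end{equation}

For random histories the last average equals $\langle\bar H\rangle_n\leq9\epsilon$. For real histories, condition on the state at time $t$. The outcomes $w(t),\dots,w(t+m-1)$ form $\mu(t+m)$. They can be coupled to independent fair signs with failure probability at most $\sum_{k<m}\E|\beta(t+k)|$. During these $m$ turns each $H_\nu(U)$ changes by at most $Cm/W$. Hence
\begin{equation}
\E H_{\mu(t+m)}(U(t+m))\leq9\epsilon+\frac{Cm}W+C\sum_{k<m}\E|\beta(t+k)| .
\end{equation}
By (\ref{three}), the average in (\ref{almost}) is at most $9\epsilon+CmN^{-1/8}$. Since $m\leq\log_2N$ and $N$ is large, $\langle A^2\rangle_n\leq10\epsilon N$ in both cases.\done

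Finally we compare these rules with the earlier ones. Call a rule {\em monotone} if raising the score of one strategy never raises the probability of playing another. The basic MG, the thermal rule $p_j\propto e^{q_j/T}$, and the rule of Ref.~\cite{hart} with $\theta\leq1/2$ are all monotone. For $s=2$ the thermal value in the next theorem agrees with the small-$\alpha$, slow-learning limit calculated for random histories in Refs.~\cite{cmz,mc}. As stressed in Ref.~\cite{comment}, it matters that the long-time limit is taken first.

\stm{Theorem 4}{\em Fix $m\geq1$ and $s\geq2$. As $N\to\infty$, the infimum of $\sigma^2/N$ over all monotone rules converges in probability to $\frac14(1-1/s)$. The thermal rule attains this limit whenever its temperature $T<\infty$ satisfies $T/N\to\infty$.}

\prf{Proof}Assume (\ref{counts}), and let constants depend on $m,s,\delta$. For a monotone rule and $d\in\{\pm1\}^s$, each function $u\mapsto d_jp_j(q+ud)$ is nondecreasing. Indeed, up to a common shift, increasing $u$ either raises the scores with $d_l=1$ or lowers those with $d_l=-1$. Let $U^*$ and $U^0$ be obtained from $U$ by replacing $U^\mu$ with $-U^\mu$ and with $0$. Define
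\begin{equation}
\Gamma(U,\mu)=\max_x\|p(xU)-p(xU^*)\|_1,\qquad
\Pi(U)=\max_{x,j}|p_j(xU)-1/s| .
\end{equation}
Since $v=N(1-1/s)+O(N\Pi+\sqrt N)$, our aim is to show that $\Pi$ is usually small.

Pair each type $x$ with the type $x'$ obtained by negating column $\mu$. By monotonicity, $b_x+b_{x'}=\sgn(U^\mu)\|p(xU)-p(xU^*)\|_1$. These terms all have the same sign, so
\begin{equation}\label{force}
|g|\geq cN\Gamma-C\sqrt N .
\end{equation}
Column $\mu$ can be changed freely without changing $xU^0$. Monotonicity therefore also gives
\begin{equation}\label{flat}
|p_j(xU^0+ud)-p_j(xU^0)|\leq\Gamma\qquad\text{for all }x,\ j,\ d\in\{\pm1\}^s,\ |u|\leq|U^\mu| .
\end{equation}
We draw three consequences.

(i) $v+|g|\geq cN$ for large $N$. If $\Gamma>1/(2s)$, this follows from (\ref{force}). Otherwise take a type whose rows agree outside column $\mu$ and disagree in it. Then $p(xU^0)$ is uniform, so (\ref{flat}) gives $p_j(xU)\geq1/(2s)$ for all $j$. This type alone contributes $cN$ to $v$.

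(ii) If $2|U^\mu|\geq\|U\|_\infty$, then $\Pi\leq C\Gamma$. Flipping an entry of $x$ in a column $\nu\neq\mu$ changes $xU^0$, up to a common shift, by $U^\nu d$ for some $d\in\{\pm1\}^s$. Applying (\ref{flat}) from both ends to the midpoint shows that each $p_j$ changes by at most $2\Gamma$. At most $sP$ flips make all entries of $xU^0$ equal, and then $p$ is uniform.

(iii) If $U'=U\pm e_\mu$, then $\Pi(U)\leq\Pi(U')+\Gamma(U,\mu)$. If the step decreases $|U^\mu|$, then $U'$ lies between $U$ and $U^*$, so each $p_j$ changes by at most $\Gamma$. Otherwise $xU$ lies between $xU'$ and $x'U'$, and $\Pi(U)\leq\Pi(U')$.

Fix $\eta>0$, and consider any monotone rule with $4\sigma^2\leq2N$; the other rules satisfy the lower bound trivially. Suppose that $\Pi(U)\geq\eta$, so that $U\neq0$, and let $\nu$ maximize $|U^\nu|$. With real histories, a shortest sequence of outcomes leading from $\mu$ to $\nu$ has length at most $m$ and repeats no history. It leaves $U^\nu$ unchanged and changes each other coordinate by at most one, so (ii) applies on arrival. By (ii) and (iii), some state on this path has $\Gamma\geq c\eta$. By (\ref{force}) that state has $|g|\geq c\eta N$ for large $N$.

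Let $\varphi_k$ be the upper limit of the expected frequency of states from which a state with $|g|\geq c\eta N$ can be reached in at most $k$ turns. The bound on $\sigma$ gives $\varphi_0\leq C/(\eta^2N)$. It also shows that states with $|g|>K\sqrt N$ have frequency at most $2K^{-2}$. In all other states, (i) and (\ref{be}) give each outcome probability at least some $c_K>0$, once $N$ is large. Thus
\begin{equation}
\varphi_{k+1}\leq(1+1/c_K)\,\varphi_k+2K^{-2}.
\end{equation}
Letting $N\to\infty$ and then $K\to\infty$ shows by induction that $\varphi_m\to0$, uniformly over the rules considered. So the frequency of $\Pi\geq\eta$ tends to zero. With random histories this frequency is at most $P\varphi_0$, directly from (ii). Since $\eta$ is arbitrary, the long-time average of $v$ is $N(1-1/s)+o(N)$. This proves the lower bound.

For the thermal rule, $F=L_1(q;T)\geq\max q$. Hence $\Phi\geq0$ for large $N$, by (\ref{counts}) and $\E_x\max(xU)\geq c|U|$. Also $\mathcal R\leq N/(2T)\to0$. Equation (\ref{tele}), (i) and Lemma 1(b) show that the long-time average of $g^2$ is $o(N)$. In particular $4\sigma^2\leq2N$, so the estimate for $v$ applies and gives equality.\done

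In summary, fluctuations of order $\sqrt N$ are not an unavoidable cost of crowd-anticrowd cancellation. At fixed memory they are unavoidable for monotone rules; with two strategies such rules can at best halve the coin-toss variance. With an odd number $s\geq3$ of strategies, a common rule based on the usual scores reaches the optimal order $N^{1/4}$. We have not determined the optimal order for even $s$, apart from the case $s=2$, $m=1$ with random histories, nor the optimal dependence on $\alpha$ in Theorem 1(b). The constants have not been optimized, and we do not claim that an individual agent has an incentive to follow these rules.

\end{document}
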